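# An Airtime–Diversity Product Determines the High-Accuracy Cost of Non-Convex Federated Learning up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diversity-based client scheduling in federated learning (FL) looks for a few clients with good channels whose gradients can stand in for those of all clients. In this paper, we determine how much time this can save for smooth non-convex losses, gradient noise of bounded variance, and finite-state channels that are independent and identically distributed (IID) across rounds. We describe the client datasets by an arbitrary compact convex set of Gram matrices of gradient differences, called a geometry. Let $\Lambda$ be the largest product of a gradient approximation error and the airtime needed to reach that error once, with noise at most $\varepsilon$. For every geometry and every such channel, we prove that the minimax expected airtime for finding an $\varepsilon$-stationary point in high dimension is $\Lambda\Delta/\varepsilon^2$, where $\Delta$ is the initial loss gap. This holds up to a polylogarithmic factor independent of $\varepsilon$ and additive terms of lower order as $\varepsilon\to0$. The lower bound applies even if the geometry is known. The upper bound is attained by an algorithm that knows only a few scalar parameters of the data and learns whom to schedule from stale gradients. The algorithm is not computationally efficient. With exact gradients and $N$ clients of equal cost, it can beat all schedulers that ignore gradients by a factor of order $N/\log^3N$.**

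***Index Terms*—Age of information (AoI), client scheduling, diversity, federated learning, minimax lower bound, non-convex optimization.**

## I. Introduction

In wireless federated learning (FL), a parameter server (PS) trains a model on data held by $N$ clients, only a few of which can upload in each round. The clients differ in their data and in their channels. Diversity-based schedulers use gradients stored from earlier rounds to select a subset that represents the population [1]–[3]. Ma, Wong, and Schober [4] combined this idea with channel state information and the age of information (AoI). They schedule clients according to a weighted sum of age, uplink time, and gradient approximation error, and they report large savings in experiments.

The available guarantees do not say how large such savings can be. The bounds in [1], [3], [4] contain an error term that persists throughout training, and the bound in [4] grows exponentially with the largest age. They also do not identify which combination of age, airtime, and approximation error governs the training time.

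Tight results exist for particular classes of data. Let $L$ denote the smoothness constant and $\sigma^2$ the noise variance. A single client needs $\Theta(L\Delta/\varepsilon^2+\sigma^2L\Delta/\varepsilon^4)$ gradients [5], [6]. With exact gradients, recursive variance reduction uses $\mathcal O(N+\sqrt NL\Delta/\varepsilon^2)$ gradients [7], [8]. Peng, Tang, and Jia [9] recently proved this optimal for individually smooth losses. For workers of unequal speed, optimal time complexities are known for identical data and for unrestricted data [10]. Between these extremes, there are upper bounds for given sampling schemes [11] and for given clusters [12], and sampling distributions can be learned online [13]. To the best of our knowledge, no result gives the optimal training time for an arbitrary pattern of dependence among the clients. Exploiting such patterns is the purpose of diversity-based scheduling.

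In this paper, we give such a result. There are two obstacles:

- A lower bound must work for every pattern of dependence, against schedulers that react both to the channel and to the gradients they receive.
- The PS does not know the pattern, and the pattern may change as the model moves. A subset that was representative in the past can be misleading now.

Our contributions, for smooth non-convex losses and finite-state IID channels, are as follows:

- We define the *airtime–diversity product* $\Lambda$ through a one-shot scheduling problem that involves no training dynamics.
- We design a two-stage online algorithm that does not know the pattern. Its airtime is $\Lambda\Delta/\varepsilon^2$ up to a polylogarithmic factor and a lower-order term.
- We prove a matching lower bound in high dimension for every pattern. For positive noise and small $\varepsilon$, it extends to methods with any fixed number of local steps.
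- For exact gradients and equal costs, we show that looking at gradients when scheduling can save a factor of order $N/\log^3N$ at high accuracy. It never saves more than a factor of order $N$.

These results concern communication time. We place no limit on computation at the PS.

Section II presents the model and the main theorem. Section III describes the algorithm, and Section IV proves the lower bound. Section V evaluates special cases, and Section VI concludes the paper. The construction of the hard instances is given in the Appendix.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. For $K\succeq0$, we write $\|v\|_K=\sqrt{v^{\mathrm T}Kv}$. KL denotes relative entropy. The constants $c_0,c_1,\ldots$ and those hidden by $\mathcal O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

## II. System Model and Problem Formulation

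### A. System Model

*1) Learning Task:* Client $n\in\mathcal N=\{1,\ldots,N\}$ has a differentiable loss $F_n:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_np_nF_n$, where $p$ is a known probability vector. We assume that $F(0)-\inf F\le\Delta$. A stochastic gradient of client $n$ at $w$ equals $\nabla F_n(w)$ plus noise. The noise is drawn afresh from a law that may depend on $(n,w)$. It has mean zero and expected squared norm at most $\sigma^2$.

*2) Communication Rounds:* Once a round has begun, the PS observes the joint channel state $h$. The states are IID across rounds, with a known law on a finite set. They may be correlated across clients.

The PS then selects a set $\mathcal M$ of at most $M$ clients, where $1\le M\le N$, and broadcasts one or two models. Each selected client returns a stochastic gradient at each model. The round takes a known finite time $\tau(\mathcal M,h)\ge1$. One example is the time-division uplink of [4] together with a fixed overhead per round, which serves as the unit of time. *Airtime* means the total duration of the rounds used.

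*3) Geometry of the Datasets:* Let $G(w)=[\nabla F_1(w)\cdots\nabla F_N(w)]$.

**Definition 1** (Geometry)**.** A geometry is a compact convex set $\mathcal K$ of positive semidefinite $N\times N$ matrices with diagonal entries at most $L^2$, such that $\ell\triangleq\max_{K\in\mathcal K}\|p\|_K>0$. An instance *conforms* to $\mathcal K$ if, for every $w,w'$, there is a $K\in\mathcal K$ such that

$$\|(G(w)-G(w'))v\|\le\|w-w'\|\,\|v\|_K,\qquad v\in\mathbb R^N.\tag{1}$$

Since $\|v\|_K\le L\sum_n|v_n|$, conforming losses are $L$-smooth. Conversely, any $L$-smooth losses with non-constant $\nabla F$ conform to the closed convex hull of the Gram matrices of $(G(w)-G(w'))/\|w-w'\|$. Definition 1 therefore describes the data without assuming any similarity among the clients.

### B. Problem Formulation

An algorithm may be randomized. It may choose clients, models, and its stopping time from everything it has observed. It is *valid* for $\mathcal K$ if its output $\hat w$ satisfies $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ on every conforming instance, in every dimension. The minimax airtime is

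$$C^*\triangleq\inf_{\text{valid algorithms}}\ \sup_{\text{conforming instances}}\mathbb E[\text{airtime}].\tag{2}$$

### C. The Airtime–Diversity Product

Suppose that client $n$ has uploaded $m_n$ times and that the PS gives weight $\lambda_n$ to the mean of these uploads. We always require $\lambda_n=0$ when $m_n=0$, and we set $0/0=0$. The count vector $m$ is *$(K,e,\varepsilon)$-sufficient* if some $\lambda\in\mathbb R^N$ satisfies

$$\|\lambda-p\|_K\le e,\qquad\sigma^2\sum_n\lambda_n^2/m_n\le\varepsilon^2.\tag{3}$$

The first quantity is the diversity cost of [4], applied to gradient differences and with free aggregation weights.

**Definition 2** (Airtime–Diversity Product)**.** A *collection policy* schedules clients and stops using only the channel states and private randomness. Let $B_K(e,\varepsilon)$ be the infimum of the expected airtime over collection policies that stop at a $(K,e,\varepsilon)$-sufficient count vector. Then

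$$\Lambda\triangleq\sup_{K\in\mathcal K,\ e>0}e\,B_K(e,\varepsilon).\tag{4}$$

A *sweep* is a collection policy that hears from every client in the least expected airtime. We denote this airtime by $B_0$, and we set $B_\star=B_0\max\{1,\lceil\sigma^2/\varepsilon^2\rceil\}$. Taking $\lambda=p$ shows that $B_K(e,\varepsilon)\le B_\star$. Taking $\lambda=0$ shows that $B_K(e,\varepsilon)=0$ when $e\ge\|p\|_K$. For smaller $e$, at least one round is needed. Hence $\ell\le\Lambda\le LB_\star$.

**Theorem 1.** Fix any geometry, any channel as in Section II-A, any $\sigma\ge0$, and any $\Delta>0$. For all sufficiently small $\varepsilon$,

$$\Omega\!\left(\frac{\Lambda\Delta}{\varepsilon^2}\right)\le C^*\le\mathcal O\!\left(\frac{\Lambda\Delta}{\varepsilon^2}\log^3\frac{2NB_0L}{\ell}\right).\tag{5}$$

Theorem 1 follows from the non-asymptotic bounds in Theorems 2 and 3. We also need the following facts, which are proved in the Appendix.

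**Lemma 1.**

(a) The sum of $R$ count vectors that are each $(K,e,\varepsilon)$-sufficient is $(K,e,\varepsilon/\sqrt R)$-sufficient, and the mean of their weight vectors satisfies the corresponding conditions (3). Hence $B_K(e,\varepsilon/\sqrt R)\le R\,B_K(e,\varepsilon)$.

(b) We have $LB_\star/\Lambda\le16MB_0(L/\ell)^3$.

(c) The product depends on $\sigma$ and $\varepsilon$ only through $\theta=\sigma/\varepsilon$. Writing it as $\Lambda[\theta]$, we have $\Lambda[\theta]\le2\Lambda[0]$ for some $\theta\in(0,1]$.

## III. Two-stage Online Scheduling Algorithm

In this section, $\sigma>0$. The algorithm knows $p$, the channel, and the scalars $L,\Delta,\sigma,\varepsilon$. Its only other information about the geometry is a number $\hat\Lambda\in[\Lambda,LB_\star]$. Define

$$J=1+\left\lceil\log_2\frac{LB_\star}{\hat\Lambda}\right\rceil,\qquad e_j=2^{-j}L,\qquad b_j=\frac{\hat\Lambda}{e_j},\qquad0\le j<J.\tag{6}$$

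Note that $b_j<2B_\star$.

The algorithm updates old gradient estimates by adding estimated differences, as in [7]. The reference points are arranged in a binary tree, a device also used in [14]. An estimate of age $2^j$ steps is updated with approximation error of order $e_j$, using airtime of order $Jb_j$. Thus, the product of age and approximation error is the same at every level $j$.

### A. Planning Stage

Let $R=400J$ and $W=\varepsilon\sqrt{8B_\star}/\sigma$, so that $W>2$. The weight vectors are taken from the finite grid

$$\mathcal G=\{\lambda\in(2^{-J}/N)\mathbb Z^N:\|\lambda\|\le W\},\qquad H\triangleq\ln|\mathcal G|=\mathcal O\big(N\ln(2^JNW)\big).$$

**Definition 3** (Probe)**.** A level-$j$ probe is a collection policy with expected airtime at most $4Rb_j$ that stops with counts $m$ and weights $\lambda\in\mathcal G$ satisfying $\sigma^2\sum_n\lambda_n^2/m_n\le\varepsilon^2/R$.

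For each subset of $\mathcal G$ that contains the weights of some level-$j$ probe almost surely, fix one such probe. Let $\mathcal Q_j$ be the convex hull of the laws of $\lambda$ under these finitely many probes. By randomizing among them, every element of $\mathcal Q_j$ is realized by a level-$j$ probe. This construction does not use $\mathcal K$.

**Lemma 2.** For each $j$, there is a $q_j^*\in\mathcal Q_j$ such that $\mathbb E_{\lambda\sim q_j^*}\|\lambda-p\|_K^2\le4e_j^2$ for all $K\in\mathcal K$.

*Proof:* Fix $K\in\mathcal K$. By (4), some collection policy reaches a $(K,e_j,\varepsilon)$-sufficient vector in expected airtime at most $2b_j<4B_\star$. It stops within $8B_\star$ rounds with probability at least $1/2$. Restart it whenever it fails to do so. The expected airtime is then at most $4b_j$. The counts of the successful attempt are at most $8B_\star$, so its weights satisfy $\|\lambda\|\le W$ by (3).

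Run this procedure $R$ times and average the weights, as in Lemma 1(a). Then round each coordinate toward zero onto the grid. Rounding does not increase the norm or the noise term, and it changes $\|\lambda-p\|_K$ by at most $2^{-J}L\le e_j$. The result is a level-$j$ probe with $\|\lambda-p\|_K\le2e_j$ almost surely. By construction, some element of $\mathcal Q_j$ has the same property.

The function $(q,K)\mapsto\mathbb E_{\lambda\sim q}\|\lambda-p\|_K^2$ is bilinear, and $\mathcal Q_j$ and $\mathcal K$ are compact and convex. The minimax theorem completes the proof. ∎

### B. Deployment Stage

The PS does not know $q_j^*$. It competes with this law by exponential weights [15], using occasional *audits* in which all clients report. Set

$$\delta=\frac{\varepsilon}{20J},\quad\eta=\frac\delta L,\quad r=2^J\delta,\quad\nu=\left\lceil\frac{64B_\star\varepsilon^2}{\delta^2}\right\rceil,\quad\pi_j=\frac{b_j}{\nu B_0}\le1.$$

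Let $T$ be the smallest multiple of $2^J$ such that

$$T\ge\max\left\{\frac{4\Delta}{\eta\varepsilon},\ \frac{8\cdot2^JH\nu B_0L}{\hat\Lambda}\right\}.\tag{7}$$

For a matrix $X\in\mathbb R^{d\times N}$, define the loss

$$\phi_X(\lambda)=\min\{\|X(\lambda-p)\|/(2r),\,1\}.$$

Let $\Pi_j(q)$ be the minimizer of $\mathrm{KL}(\cdot\,\|\,q)$ over $\mathcal Q_j$. Let $\mathrm{clip}_r$ be the Euclidean projection onto the ball of radius $r$ about the origin.

**Algorithm 1** Two-stage Scheduling with Audits

*Planning Stage:* For each $j$, construct $\mathcal Q_j$ and set $q_j:=\Pi_j(\text{uniform law on }\mathcal G)$.

*Deployment Stage:* Set $w_0:=0$. Repeat the following epoch $T/2^J$ times, keeping the laws $q_j$ from one epoch to the next.

1. Perform $R\lceil\sigma^2/\varepsilon^2\rceil$ sweeps at $w_0$. Let $g_0$ be the $p$-weighted sum of the clients' mean stochastic gradients. Set $d_0:=0$.
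2. For $t=0,\ldots,2^J-1$, do the following, skipping (a) and (b) when $t=0$.
   - (a) Let $2^j$ be the largest power of two dividing $t$, and set $t^-:=t-2^j$. Run a level-$j$ probe with law $q_j$ while broadcasting $w_t$ and $w_{t^-}$. Let $\bar x_n$ be the mean difference between the two stochastic gradients of client $n$. Set $d_t:=d_{t^-}+\sum_n\lambda_n\bar x_n$.
   - (b) With probability $\pi_j$, perform $\nu$ sweeps at the same two models. Let $\hat X$ be the matrix of the mean differences. Set $q_j:=\Pi_j(\tilde q)$, where $\tilde q(\lambda)\propto q_j(\lambda)\exp(-\phi_{\hat X}(\lambda))$.
   - (c) Set $g_t:=g_0+\mathrm{clip}_r(d_t)$ and $w_{t+1}:=w_t-\eta g_t/\|g_t\|$. If $g_t=0$, set $w_{t+1}:=w_t$.
3. Set $w_0:=w_{2^J}$.

*Output:* One of the $T$ points at which step 2(c) was executed, chosen uniformly at random.

### C. Convergence Analysis

**Theorem 2.** Let $\sigma>0$ and $\Lambda\le\hat\Lambda\le LB_\star$. Algorithm 1 is valid for $\mathcal K$, and its expected airtime is

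$$\mathcal O\!\left(J^3\frac{\hat\Lambda\Delta}{\varepsilon^2}+J^42^JHB_0B_\star\right).\tag{8}$$

For a step $t\ge1$, let $X_t=G(w_t)-G(w_{t^-})$, and let $\lambda^t$ be the weights returned by the probe. We first bound the errors caused by these weights.

**Lemma 3** (Learning from Stale Gradients)**.** Summing over the level-$j$ steps of all epochs, we have

$$2^j\sum_t\mathbb E\min\{\|X_t(\lambda^t-p)\|,2r\}\le4\delta T.$$

*Proof:* Consider an audit with loss $\phi$ that changes $q$ to $q^+$. We use the Pythagorean inequality for relative entropy [16]: projecting a law onto a closed convex set does not increase the divergence of any member of that set from it. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathrm{KL}(q_j^*\|q^+)\le\mathrm{KL}(q_j^*\|\tilde q)\le\mathrm{KL}(q_j^*\|q)+\langle q_j^*,\phi\rangle-\tfrac12\langle q,\phi\rangle.$$

The initial divergence is at most $H$. Let $q^t$ be the law used at step $t$. Summing over the audits gives

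$$\sum_{t\text{ audited}}\langle q^t,\phi_{\hat X_t}\rangle\le2\sum_{t\text{ audited}}\langle q_j^*,\phi_{\hat X_t}\rangle+2H.\tag{9}$$

Condition on the history before step $t$, which determines $X_t$ and $q^t$. For each $\lambda\in\mathcal G$, an audit satisfies

$$\mathbb E\|(\hat X_t-X_t)(\lambda-p)\|^2\le2\sigma^2(2W)^2/\nu\le\delta^2.$$

Hence $|\mathbb E\phi_{\hat X_t}(\lambda)-\phi_{X_t}(\lambda)|\le\delta/(2r)$. Since $\|w_t-w_{t^-}\|\le2^j\eta$, inequality (1) and Lemma 2 give

$$2r\langle q_j^*,\phi_{X_t}\rangle\le2^j\eta\cdot2e_j=2\delta.$$

There are $T_j=2^{-j-1}T$ steps at level $j$, and each is audited independently with probability $\pi_j$. Moreover, $\lambda^t$ has conditional law $q^t$, because the channel is IID. Taking expectations in (9) and multiplying by $2r/\pi_j$, we obtain

$$\sum_t\mathbb E\min\{\|X_t(\lambda^t-p)\|,2r\}\le\delta T_j+2(2\delta+\delta)T_j+\frac{4rH}{\pi_j}.$$

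After multiplication by $2^j$, the first two terms sum to $7\delta T/2$. The last term is then at most $\delta T/2$ by (7). ∎

*Proof of Theorem 2:* Within an epoch, let $\mathcal P(t)$ consist of the nonzero elements of the sequence $t,t^-,(t^-)^-,\ldots$. It has at most $J$ elements, and

$$d_t-\big(\nabla F(w_t)-\nabla F(w_0)\big)=\sum_{s\in\mathcal P(t)}\big(X_s(\lambda^s-p)+\zeta_s\big),$$

where $\zeta_s$ is the gradient noise of the probe at step $s$. A probe does not look at its own uploads. Therefore, given the past, $\zeta_s$ has mean zero and second moment at most $2\varepsilon^2/R$.

Since $\|\nabla F(w_t)-\nabla F(w_0)\|\le r$, clipping does not increase the error of $d_t$, and it limits this error to $2r$. Thus

$$\|g_t-\nabla F(w_t)\|\le\|g_0-\nabla F(w_0)\|+\Big\|\sum_{s\in\mathcal P(t)}\zeta_s\Big\|+\sum_{s\in\mathcal P(t)}\min\{\|X_s(\lambda^s-p)\|,2r\}.$$

The first two terms have total expectation at most $(1+\sqrt{2J})\varepsilon/\sqrt R\le\varepsilon/8$. A level-$j$ step $s$ belongs to $\mathcal P(t)$ exactly when $s\le t<s+2^j$. By Lemma 3, the expected error, averaged over all $T$ steps, is at most

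$$\varepsilon/8+4J\delta=13\varepsilon/40.$$

By smoothness,

$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|g_t-\nabla F(w_t)\|+L\eta^2/2.$$

Summing over all steps gives

$$\mathbb E\|\nabla F(\hat w)\|\le\frac{\Delta}{\eta T}+\frac{13\varepsilon}{20}+\frac\delta2\le\varepsilon.$$

The expected airtime per step, including audits and initial sweeps, is at most

$$\sum_{j<J}2^{-j-1}(4R+1)b_j+2^{-J}RB_\star=\mathcal O(J^2\hat\Lambda/L).$$

The second entry in (7) exceeds $2^J$, so $T$ is at most twice the maximum in (7). Together with $\nu=\mathcal O(J^2B_\star)$, this yields (8). ∎

## IV. Lower Bound for Every Geometry

We show that any valid algorithm must solve the one-shot problem of Definition 2 many times. Fix $K$ and $0<e<\|p\|_K$. Let $\kappa$ be the absolute integer constant specified in the Appendix.

Divide a realized schedule into consecutive *stages*. A stage ends with the first round after which the uploads made during that stage form a $(K,e,\kappa\varepsilon)$-sufficient count vector. The following lemma is proved in the Appendix.

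**Lemma 4.** There is a constant $c_0>0$ with the following property. Suppose that $S=\lfloor c_0e\Delta/\varepsilon^2\rfloor\ge1$. Consider an algorithm that is valid for $\{K\}$ and whose expected airtime is at most $C<\infty$ on all instances conforming to $\{K\}$. On some such instance, it completes $S$ stages within its first $\lceil8C\rceil$ rounds with probability at least $1/2$.

**Theorem 3.** For every geometry, every channel as in Section II-A, and all $\sigma\ge0$ and $\Delta,\varepsilon>0$,

$$C^*\ge\frac{c_0}{2\kappa^2}\cdot\frac{\Lambda\Delta}{\varepsilon^2}-B_\star.\tag{10}$$

*Proof:* Fix $K\in\mathcal K$ and $e<\|p\|_K$. Suppose that $S\ge1$, and run a valid algorithm on the instance from Lemma 4. Write $B=B_K(e,\kappa\varepsilon)$.

Condition on the history at the start of a stage. The instance is fixed, so the gradient noise can be regarded as private randomness. From this point on, the algorithm therefore acts as a collection policy.

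Let $P$ be the conditional probability that it completes the stage, and let $Y$ be the conditional expected airtime it spends in the stage. If it stops early, we can append a nearly optimal policy for the one-shot problem. Hence $B\le Y+(1-P)B$, that is, $Y\ge PB$.

Each of the first $S$ stages is completed with probability at least $1/2$. By Lemma 1(a), the expected airtime is thus at least

$$\frac{SB}{2}\ge\frac1{2\kappa^2}\left(\frac{c_0e\Delta}{\varepsilon^2}-1\right)B_K(e,\varepsilon).$$

This bound is trivial when $S=0$. We now use $B_K(e,\varepsilon)\le B_\star$ and take the supremum over $K$ and $e$. ∎

*Proof of Theorem 1:* By Lemma 1(b), the ratio $B_\star/\Lambda$ is bounded as $\varepsilon\to0$. The lower bound therefore follows from (10).

For $\sigma>0$, apply Theorem 2 with $\hat\Lambda=\Lambda$. Lemma 1(b) gives $J=\mathcal O(\log(2NB_0L/\ell))$. For $\varepsilon\le\sigma$, we have $W\le4\sqrt{B_0}$, so $H$ is bounded as well. The ratio of the second term in (8) to the first thus tends to zero.

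For $\sigma=0$, run Algorithm 1 with the noise bound $\theta\varepsilon$, where $\theta$ is given by Lemma 1(c). The second term in (8) is then independent of $\varepsilon$. ∎

## V. Performance Evaluation and Comparison

By *unit costs*, we mean $M=1$, $\tau\equiv1$, and $p_n=1/N$.

*1) Known Special Cases:* For a single client with $\mathcal K=\{L^2\}$, we have $\Lambda=\Theta(L(1+\sigma^2/\varepsilon^2))$. This gives the rate of [5], [6]. For unit costs, $\sigma=0$, and $\mathcal K=\{L^2I\}$,

$$\Lambda=\max_{0\le b<N}(b+1)\frac{L\sqrt{N-b}}{N}=\Theta(\sqrt NL).$$

Theorem 3 then gives the high-accuracy lower bound of [9].

*2) Unequal Uplink Times:* Let $M=1$, and suppose that a round with client $n$ takes a fixed time $\tau_n$. Define

$$\Psi=\sup_{K\in\mathcal K,\ e>0}\ e\min_{\|\lambda-p\|_K\le e}\Big(\sum_n\sqrt{\tau_n}\,|\lambda_n|\Big)^2.$$

**Corollary 1.** In this setting, for $\sigma>0$ and sufficiently small $\varepsilon$, the minimax airtime equals $\Psi\sigma^2\Delta/\varepsilon^4$ up to the factors in (5).

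*Proof:* By the Cauchy–Schwarz inequality,

$$\Big(\sum_n\tau_nm_n\Big)\Big(\sum_n\lambda_n^2/m_n\Big)\ge\Big(\sum_n\sqrt{\tau_n}|\lambda_n|\Big)^2,$$

with equality when $m_n\propto|\lambda_n|/\sqrt{\tau_n}$. Rounding the counts up costs at most $\sum_n\tau_n$. Hence $0\le\Lambda-\Psi\sigma^2/\varepsilon^2\le L\sum_n\tau_n$, and Theorem 1 applies. ∎

Client selection thus becomes a weighted $\ell_1$ minimization, as in Elfving's theory of optimal design [17]. For example, suppose that all uplink times are at most $\bar\tau$. Suppose also that, for each $K\in\mathcal K$, some probability vector supported on clients with $\tau_n=1$ has approximation error at most $\bar e$. Then $\Psi\le\max\{L,\bar e\bar\tau\}$. Slow channels matter only in proportion to the part of the gradient that the fast clients cannot reproduce.

*3) The Value of Looking at Gradients:* Under unit costs, call an algorithm *gradient-blind* if its sequence of clients is drawn in advance from a law that does not depend on the instance. Its models, aggregation rule, and stopping time are unrestricted. Random sampling, round robin, and purely age-based scheduling are all gradient-blind.

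**Theorem 4.** Consider unit costs, exact gradients, $N\ge2$, and $\ell>0$. There are $N$ geometries, each with $\Lambda=\ell$, such that the following holds for sufficiently small $\varepsilon$.

(a) Algorithm 1, with one choice of parameters, is valid for all of them and has expected airtime $\mathcal O(\ell\Delta\varepsilon^{-2}\log^3N)$.

(b) Every gradient-blind algorithm that is valid for all of them has worst-case expected airtime $\Omega(N\ell\Delta\varepsilon^{-2})$.

*Proof:* For $i\in\mathcal N$, define the geometry $\{K_i\}$ by

$$\|v\|_{K_i}^2=\ell^2\Big[\Big(\sum_nv_n\Big)^2+N\sum_{n\ne i}(v_n-\bar v)^2\Big],\qquad\bar v=\frac1{N-1}\sum_{n\ne i}v_n.$$

We may take $L=\sqrt N\ell$. We have $\|p\|_{K_i}=\ell$, and placing weight one on client $i$ gives zero error. Thus $\Lambda=\ell$ for every noise bound up to $\varepsilon$. Part (a) follows from Theorem 2 with noise bound $\varepsilon$ and $\hat\Lambda=\ell$.

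For part (b), let $\lambda$ be supported on at most $(N-1)/2$ clients, none of which is $i$. Let $x=\sum_n\lambda_n$. Then

$$\sum_{n\ne i}(\lambda_n-\bar\lambda)^2=\|\lambda\|^2-\frac{x^2}{N-1}\ge\frac{x^2}{N-1}.$$

It follows that $\|\lambda-p\|_{K_i}^2\ge\ell^2[(x-1)^2+x^2]\ge\ell^2/2$. For $e=\ell/2$, every completed stage therefore includes client $i$ or lasts at least $N/2$ rounds.

Let $C$ be the worst-case expected airtime, and let $Q=\lceil8C\rceil$. Some client $i$ appears at most $Q/N$ times in expectation among the first $Q$ entries of the sequence. For this $i$, the expected number of stages completed within $Q$ rounds is at most $3Q/N$. Lemma 4 gives $3Q/N\ge S/2$, which proves (b). ∎

This gap is the largest possible up to logarithms. For any geometry, $F$ is $\Lambda$-smooth. With unit costs and exact gradients, gradient descent with round-robin sweeps therefore needs airtime $\mathcal O(N+N\Lambda\Delta/\varepsilon^2)$.

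*4) Local Steps:* Suppose that each scheduled client may evaluate $E\ge2$ stochastic gradients per round and upload all of them. It may choose the points adaptively, using its own evaluations and the entire history before the round. This model includes the local training used in [1]–[4].

**Corollary 2.** For fixed $E$ and $\sigma>0$, Theorem 1 holds in this model, with $\sigma^2$ replaced by $\sigma^2/E$ in the definition of $\Lambda$.

The proof is given in the Appendix. At high accuracy, local steps thus gain at most a polylogarithmic factor over larger minibatches, whatever the geometry.

## VI. Conclusion

In this paper, we characterized the high-accuracy minimax airtime of smooth non-convex FL, up to a polylogarithmic factor, for every geometry and every finite-state IID channel. It is governed by the largest product of gradient approximation error and airtime. The algorithm that attains it keeps the product of age and approximation error constant, and it learns whom to schedule from occasional audits.

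The algorithm is not computationally efficient, and we do not claim that the additive term in (8) is optimal. Open problems include efficient approximations of the planning stage, channels with memory, and the optimal rates for convex losses.

## Appendix

### A. Proof of Lemma 1

(a) Let $(m^i,\lambda^i)$, $1\le i\le R$, satisfy (3). Set $m=\sum_im^i$ and $\lambda=R^{-1}\sum_i\lambda^i$. Convexity gives $\|\lambda-p\|_K\le e$. The Cauchy–Schwarz inequality gives $\lambda_n^2/m_n\le R^{-2}\sum_i(\lambda_n^i)^2/m_n^i$. Summing over $n$ proves the claim.

(b) Take $K$ with $\|p\|_K=\ell$, and take $e=\ell/2$. Any $\lambda$ satisfying (3) has $L\sum_n|\lambda_n|\ge\|\lambda\|_K\ge\ell/2$. By the Cauchy–Schwarz inequality, $\sum_nm_n\ge\ell^2\sigma^2/(4L^2\varepsilon^2)$. At least one round is needed, and each round has at most $M$ uploads. Hence

$$\Lambda\ge\frac{\ell^3}{8ML^2}\max\{1,\sigma^2/\varepsilon^2\}.$$

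The claim follows from $B_\star\le2B_0\max\{1,\sigma^2/\varepsilon^2\}$.

(c) Let $\gamma=\Lambda[0]/B_0$. For each $K\in\mathcal K$ and each subset of clients, fix a minimizer of $\|\lambda-p\|_K$ supported on that subset. On some neighborhood of $K$, the error of each of these finitely many vectors grows by at most $\gamma$. Cover $\mathcal K$ by finitely many such neighborhoods. Choose $\theta\in(0,1]$ so that $\theta\|\lambda\|\le1$ for all the associated vectors.

Let $K'$ lie in the neighborhood of $K$ from this cover, and let $e>\gamma$. A count vector that is sufficient for $K$ and error $e-\gamma$ without noise is sufficient for $K'$ and error $e$ at noise ratio $\theta$. At that ratio, we therefore have $eB_{K'}(e,\varepsilon)\le\Lambda[0]+\gamma B_0=2\Lambda[0]$. For $e\le\gamma$, the same product is at most $\gamma B_0$. ∎

### B. Proof of Lemma 4

We use a chain of gated terms, following [5], with noise placed at the frontier of the chain, following [6]. Hiding each direction weakly among many components is the idea behind [9]. Here, we derive the hiding distribution from an arbitrary matrix $K$.

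*1) Hiding One Direction:* Write $\ell_K=\|p\|_K>e$, and define

$$\alpha=Kp/\ell_K^2,\qquad\Sigma=\alpha\alpha^{\mathrm T}+\frac{256}{e^2}\big(K-\ell_K^2\alpha\alpha^{\mathrm T}\big).$$

Then $\alpha^{\mathrm T}p=1$, and for every $v$,

$$\|v\|_\Sigma^2=(\alpha^{\mathrm T}v)^2+\frac{256}{e^2}\|v-(\alpha^{\mathrm T}v)p\|_K^2\le\frac{256}{e^2}\|v\|_K^2.\tag{11}$$

In particular, $\|p\|_\Sigma=1$.

Let $c_1\ge1$ be the absolute constant chosen in step 2. Set $s=\sigma/(64c_1\varepsilon)$ and $\kappa=\lceil1500c_1\rceil$. Define

$$V(m)=\min_\lambda\Big\{\|\lambda-p\|_\Sigma^2+s^2\sum_n\frac{\lambda_n^2}{2m_n}\Big\}.$$

We claim that

$$V(m)\ge256/257\quad\text{if }m\text{ is not }(K,e,\kappa\varepsilon)\text{-sufficient}.\tag{12}$$

To see this, let $a=\alpha^{\mathrm T}\lambda$. If $a=0$, the objective is at least one. Otherwise, $\lambda/a$ violates one of the two sufficiency conditions. Thus either $\|\lambda-ap\|_K>e|a|$ or $\sigma^2\sum_n\lambda_n^2/m_n>\kappa^2\varepsilon^2a^2$. In both cases, the objective is at least $(a-1)^2+256a^2\ge256/257$.

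*2) The Instance:* Let $A_1,\ldots,A_S$ be independent $D\times N$ matrices whose rows are IID centered Gaussian vectors with covariance $\Sigma/D$. Let $a_{k,n}$ be column $n$ of $A_k$, and let $u_k=A_kp$. By the law of large numbers, the event

$$\mathcal E=\{\tfrac12\Sigma\preceq A_k^{\mathrm T}A_k\preceq2\Sigma\ \text{ for all }k\}$$

has probability tending to one as $D\to\infty$. On $\mathcal E$, we have $1/\sqrt2\le\|u_k\|\le\sqrt2$.

Fix a smooth nondecreasing function $\psi$ that equals zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Let $\rho(z)=z/\sqrt{1+\|z\|^2}$. For $x=(x_1,\ldots,x_S)\in(\mathbb R^D)^S$, set $y_0=1$ and $y_k=\langle u_k,\rho(x_k)\rangle/\|u_k\|$. Define

$$f_n(x)=\frac{\alpha_n}8\|x\|^2-2\sum_{k=1}^S\psi(y_{k-1})\big(2\alpha_n+\langle a_{k,n},\rho(x_k)\rangle\big).\tag{13}$$

The weighted sum of these functions is

$$f(x)=\frac18\|x\|^2-2\sum_{k=1}^S\psi(y_{k-1})\big(2+\|u_k\|y_k\big).$$

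On $\mathcal E$, we have $f(0)-\inf f\le7S$.

Let $k(x)$ be the largest $k\le S$ with $y_{k-1}>1/4$. To generate a stochastic gradient, draw a centered Gaussian vector $z$ with covariance $s^2I/D$. In the formula for $\nabla f_n(x)$, replace $a_{k(x),n}$ by $a_{k(x),n}+z$, leaving all $u_k$ unchanged. The resulting noise is linear in $z$, so it has mean zero.

The maps $\psi$ and $\rho$ and their first two derivatives are bounded in operator norm, independently of $D$. Each summand in (13) involves at most two adjacent blocks. On $\mathcal E$, we also have $|\alpha^{\mathrm T}v|\le\|v\|_\Sigma$ and $\|A_kv\|\le\sqrt2\|v\|_\Sigma$. Hence there is an absolute constant $c_1\ge1$ such that the noise has norm at most $c_1\|z\|$ and

$$\Big\|\nabla^2\sum_nv_nf_n(x)\Big\|_{\mathrm{op}}\le c_1\|v\|_\Sigma\qquad\text{for all }x,v.\tag{14}$$

Finally, let $\beta=e/(16c_1)$ and

$$F_n(w)=\frac{(64\varepsilon)^2}{\beta}f_n\Big(\frac{\beta w}{64\varepsilon}\Big),$$

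with the stochastic gradients scaled accordingly. On $\mathcal E$, this instance conforms to $\{K\}$ by (11) and (14). Its noise variance is at most $(64\varepsilon c_1s)^2=\sigma^2$. Its initial gap is at most $7S(64\varepsilon)^2/\beta$, which is at most $\Delta$ for $c_0=(7\cdot16\cdot64^2c_1)^{-1}$.

*3) An Unfinished Chain Has a Large Gradient:* We show that, on $\mathcal E$,

$$y_S\le1/2\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1/16.\tag{15}$$

Take the first $k$ with $y_k\le1/2$, so that $\psi(y_{k-1})=1$. Abbreviate $y=y_k$, $\rho=\rho(x_k)$, $\hat u=u_k/\|u_k\|$, and $\omega=\sqrt{1+\|x_k\|^2}$. Since $\psi'\ge0$ and each factor $2+\|u_i\|y_i$ is positive,

$$\nabla_{x_k}f=\frac{x_k}4-\frac\chi\omega(I-\rho\rho^{\mathrm T})\hat u\qquad\text{for some }\chi\ge2\|u_k\|\ge1.$$

Therefore

$$\langle\nabla_{x_k}f,\rho-\hat u\rangle=\frac14\Big(\omega-\frac1\omega-y\omega\Big)+\frac\chi\omega\Big(1-y^2-\frac y{\omega^2}\Big).$$

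If $0\le y\le1/2$, the last bracket is at least $1/4$, and the whole expression is at least $\omega/8\ge1/8$.

If $y<0$, we use $1-y^2\ge\omega^{-2}$ to obtain the lower bound $(\omega-1/\omega)/4+\omega^{-3}$. Its second term is at least $1/8$ when $\omega\le2$, and its first term is at least $3/8$ otherwise.

Since $\|\rho-\hat u\|\le2$, this proves (15). After scaling, its conclusion reads $\|\nabla F\|\ge4\varepsilon$.

*4) Each Block Requires a Stage:* Let $Q=\lceil8C\rceil$. We define an ideal experiment that runs for at most $Q$ rounds and ends if $S$ stages are completed.

During stage $k$, a simulator knows $A_1,\ldots,A_{k-1}$. For each upload of client $n$, it receives two observations of the form $a_{k,n}+z$, with independent noise. It answers each query as if $y_i\le1/4$ for all $i\ge k$, in which case all summands of (13) beyond the $k$-th vanish together with their gradients. There are two cases:

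- If $y_{k-1}>1/4$, the answer depends on $A_k$ only through one observation $a_{k,n}+z$.
- Otherwise, the answer does not depend on $A_k$, and the simulator draws fresh noise for it.

The simulator can thus compute all of its answers. We can couple the ideal and real experiments so that they agree until a query made in some stage $k$ has $y_i>1/4$ for some $i\ge k$. We count the output as a query.

Consider a query in stage $k$ of the ideal experiment. Let $m$ be the counts accumulated in that stage before the current round. This vector is not sufficient. Scheduling decisions depend only on past observations and independent randomness, so they do not alter the Gaussian posterior. Given the simulator's history, $u_k$ is therefore Gaussian with covariance $V(m)I/D$. Its mean $\mu_{k,m}$ is the best linear predictor of $u_k$ from the first $2m_n$ observations of each client $n$.

Generate all potential observations in advance. For each fixed insufficient $m$, the vector $\mu_{k,m}$ is centered Gaussian with covariance $(1-V(m))I/D$. By (12), the probability that $\|\mu_{k,m}\|>1/8$ tends to zero as $D\to\infty$. There are at most $S(Q+1)^N$ relevant pairs $(k,m)$. With probability tending to one, all of these norms are thus at most $1/8$.

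Given the history, $\langle u_k-\mu_{k,m},\rho(x_k)\rangle$ is centered with variance at most $1/D$. The same holds for $\langle u_i,\rho(x_i)\rangle$ when $i>k$, since $A_i$ has not been used. There are at most $2Q+1$ queries. Hence, for large $D$, with probability at least $7/8$, the event $\mathcal E$ holds and every query in every stage $k$ satisfies

$$\langle u_i,\rho(x_i)\rangle\le1/6,\quad\text{and so}\quad y_i\le\sqrt2/6<1/4,\qquad i\ge k.$$

On this event, the two experiments agree.

For every instance in $\mathcal E$, Markov's inequality shows that the algorithm uses more than $Q$ rounds with probability at most $1/8$. It also shows that $\|\nabla F(\hat w)\|\ge4\varepsilon$ with probability at most $1/4$. Outside these three exceptional events, (15) forces the algorithm to complete all $S$ stages within $Q$ rounds. This has probability at least $7/8-1/8-1/4=1/2$. Some fixed instance in $\mathcal E$ therefore has the stated property. ∎

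### C. Proof of Corollary 2

Throughout this proof, sufficiency and $\Lambda$ are defined with variance $\sigma^2/E$.

For the upper bound, each client averages $\lfloor E/2\rfloor\ge E/3$ evaluations at each of the two models. The resulting variance is at most $3\sigma^2/E$, which increases $\Lambda$ by a factor of at most three by Lemma 1(a).

For the lower bound, choose $(K,e)$ with $eB_K(e,\varepsilon)\ge\Lambda/2$. Then $B_K(e,\kappa\varepsilon)\ge\Lambda/(2L\kappa^2)$, which tends to infinity as $\varepsilon\to0$ by Lemma 1(b). For small $\varepsilon$, no single upload is therefore sufficient.

Repeat the proof of Lemma 4 with $c_0$ halved and a chain of $2S$ blocks, assigning blocks $2k-1$ and $2k$ to stage $k$. Inequality (12) holds with $Em_n$ observations in place of $2m_n$, and hence also with fewer observations. For each local query, we condition on the history before the round and on the querying client's own observations. There are two kinds of rounds:

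- In a round that does not complete stage $k$, the counts are insufficient even after the current uploads are included. Step 4 shows that every local query has $y_i\le1/4$ for $i\ge2k-1$, with probability tending to one.
- In the round that completes stage $k$, we give $A_{2k-1}$ to the simulator. The queries of each client depend on $A_{2k}$ only through that client's own observations, which are insufficient. Step 4 gives $y_i\le1/4$ for $i\ge2k$ in the same way. We reveal $A_{2k}$ after the round.

There are at most $QME+1$ queries, so the union bound still applies. The conclusion of Lemma 4 follows, and the proof of Theorem 3 is unchanged. ∎
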